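# Quickest detection in coupled systems: the exact high-rate trade-off between delay and communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work treats quickest detection of the first of $N$ change points in a system of coupled diffusions when each sensor sees only its own path. The sensors may exchange bits interactively, at rates confined to a convex region $R\mathcal C$. The signals are smooth periodic functions of the state of all sensors. We determine the minimax delay as the mean time between false alarms, and then $R$, tend to infinity, including the exact coefficient of $1/R$. This coefficient is given by a convex water-filling problem built from the curl of the drift. The lower bound holds for every $N$, every coupling graph and any amount of interaction, and a single CUSUM rule attains it for every set of affected sensors. In particular, with identical nonconstant signals, no finite rate yields the centralized delay, even to first order.

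**Keywords:** quickest detection, CUSUM, Kullback-Leibler divergence, interactive communication, Lévy area

## I. INTRODUCTION

We study how much $N$ coupled sensors must say to one another in order to detect quickly the first onset of a signal. Sensors attached to a vibrating structure are an example. A fault reaches them at different times, and the signal at an affected sensor depends on the motion at the other locations. The sensors are physically separated and share a channel of limited capacity.

Hadjiliadis, Schaefer and Poor [1], and subsequently Zhang et al. [2], modeled such systems by Itô processes. For signals of equal or proportional strength, they showed that the minimum of $N$ CUSUM rules is asymptotically optimal under an extension of the Kullback-Leibler criterion of [3]. They assume that all observations are available in one place. This matters, because in a coupled system each of the $N$ CUSUM statistics depends on all $N$ paths.

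A sensor may even be unable to see its own change. Let $Z^{(2)}$ be a Brownian motion and let $dZ^{(1)}=-\sin(Z^{(1)}+Z^{(2)})\,dt+dw$. The invariant density on the torus is proportional to $e^{\cos(z_1+z_2)}$, so the time-reversed stationary process has no drift in its first coordinate. In stationarity, each sensor therefore observes exactly Brownian increments (compare [4]).

For independent sensors, communication is no obstacle to asymptotic optimality [5], [6], and in [6] one message per sensor is enough. That scheme is studied under correlated noise in [7]. For dependent observations, the closest work concerns testing against independence with i.i.d. data. Exact exponents or sharp bounds are known for two terminals [8]–[10], and for several one-way encoders under conditional independence [11]. Inner products of separately compressed vectors are treated in [12]. We know of no earlier determination of the optimal delay for drift-coupled sensors under a rate constraint.

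In this paper we find that delay at high rates. The costly part of the likelihood ratio is a sum of Lévy areas between the paths of different sensors. The discretization bound of Clark and Cameron [13] suggests that a loss of order $1/R$ should result. We identify the exact loss as a function of the whole capacity region, and the optimizer says which sensor should describe which frequencies in which states.

The main difficulty is a lower bound that is sharp for three or more interacting sensors. We start from the two-terminal device of revealing two data sequences in opposite orders [14], [9]. We then show that the dependence transmitted through third sensors is of lower order, and we randomize the order so that no sensor can use the same bits twice. The upper bound uses channel simulation by rejection sampling, as in [15].

The next section formulates the problem and derives the main theorem from two lemmas. We then discuss what remains open. The lemmas are proved in the Appendix.

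## II. FORMULATIONS & RESULTS

Let $N\ge2$. Sensor $i$ observes the $i$th coordinate of $Z=(Z^{(1)},\dots,Z^{(N)})$, where $Z_0=0$ and

$$dZ^{(i)}_t=\mathbf 1_{\{t>\tau_i\}}\,a_i(Z_t)\,dt+dw^{(i)}_t. \tag{1}$$

The $w^{(i)}$ are independent standard Brownian motions, and the $\tau_i\in[0,\infty]$ are unknown constants. Each $a_i$ is smooth, $2\pi$-periodic in every variable, and not identically zero. Networks of phase oscillators are of this form. No symmetry across sensors is assumed.

Let $\{\mathcal F_t\}$ be the filtration of $Z$ and let $\tilde\tau=\min_i\tau_i$. Fix a continuous periodic function $c\ge0$, not identically zero. We minimize

$$J(T)=\sup_{\tilde\tau<\infty}\operatorname{ess\,sup}E_{\tau_1,\dots,\tau_N}\Big\{\int_{\tilde\tau}^{T\vee\tilde\tau}c(Z_t)\,dt\,\Big|\,\mathcal F_{\tilde\tau}\Big\} \tag{2}$$

subject to

$$E_{\infty,\dots,\infty}\int_0^Tc(Z_t)\,dt\ge\gamma. \tag{3}$$

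The choice $c=\frac1{2N}\sum_ia_i^2$ gives the Kullback-Leibler criterion of [1], and $c=1$ gives Lorden's criterion [16]. For a nonempty set $S$ of sensors, $J_S(T)$ denotes (2) restricted to the case in which the sensors in $S$ change together and the others never change.

Communication takes place in rounds at times $t=1,2,\dots$. In a round the sensors write bits, one after another, on a public board. The contents of the board determine who writes next and when the round ends. Each bit is a measurable function of the board and of the writer's own path up to time $t$. Whether $T=t$ is determined by the board after round $t$. A bit counts as $\log2$ nats.

We call this a *rule of rate $R$* if, in every round, the vector of nats written by the $N$ sensors lies in $R\mathcal C$. Here $\mathcal C\subset[0,\infty)^N$ is compact and convex, has nonempty interior, and is closed under decreasing a coordinate. A shared channel is $\mathcal C=\{\rho\ge0:\sum_i\rho_i\le1\}$, and an equal fixed split of it is $\mathcal C=[0,1/N]^N$. Let $J^*(\gamma,R)$ be the infimum of (2) over rules of rate $R$ that satisfy (3).

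For $S\subset\{1,\dots,N\}$ put $b^S_i=a_i\mathbf 1_{\{i\in S\}}$. Let $P^S_z$ be the law of the diffusion with drift $b^S$ started at $z$. On the torus this diffusion is uniformly exponentially ergodic, with a positive invariant density. Write $\langle f\rangle_S$ for the invariant mean of $f$.

For bounded periodic $f$ the Poisson equation has a bounded solution, so $\int_0^t(f(Z_s)-\langle f\rangle_S)ds$ differs from a martingale by a bounded amount. Hence time averages converge in probability, uniformly in $z$. Also, for every bounded stopping time $\sigma$,

$$\Big|E^S_z\int_0^\sigma\big(f(Z_t)-\langle f\rangle_S\big)dt\Big|\le C\sup|f|. \tag{4}$$

The information rate and the curl of the drift are

$$I_S=\tfrac12\langle|b^S|^2\rangle_S,\qquad F^S_{ij}=\partial_ib^S_j-\partial_jb^S_i .$$

An *allocation* is a measurable function $r(z,u)\in[0,\infty)^N$, periodic in $z$ and defined for $u>0$. One should think of $r_i(z,u)$ as the number of nats that sensor $i$ spends on a Fourier mode of frequency $Ru$ when the state is $z$. Its rates, which we require to be finite, and its loss are

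$$\rho_i(r)=\frac1{2\pi}\Big\langle\int_0^\infty r_i\,du\Big\rangle_S,\qquad \mathcal L(r)=\frac1{2\pi}\Big\langle\int_0^\infty\sum_{i<j}(F^S_{ij})^2e^{-r_i-r_j}\,\frac{du}{u^2}\Big\rangle_S. \tag{5}$$

The constant of interest is the value of the convex problem

$$\kappa_S=\inf\{\mathcal L(r):\rho(r)\in\mathcal C\}. \tag{6}$$

We will also need its dual form. For $\nu\in(0,\infty)^N$ put $|\nu|_{\mathcal C}=\max_{\rho\in\mathcal C}\nu\cdot\rho$ and

$$\psi_\nu(F)=\min_{r\in[0,\infty)^N}\Big\{\sum_{i<j}F_{ij}^2e^{-r_i-r_j}+\nu\cdot r\Big\},\qquad\Psi_\nu(F)=\frac1{2\pi}\int_0^\infty\psi_\nu(F/u)\,du .$$

For bounded $F$ the last integrand is nonincreasing in $u$ and at most $C\min\{u^{-2},1+|\log u|\}$. Thus $\Psi_\nu$ is finite and continuous. We have

$$\kappa_S=\sup_\nu\big\{\langle\Psi_\nu(F^S)\rangle_S-|\nu|_{\mathcal C}\big\}. \tag{7}$$

Indeed, $\langle\Psi_\nu(F^S)\rangle_S=\min_r\{\mathcal L(r)+\nu\cdot\rho(r)\}$, which gives "$\ge$". For the converse, consider

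$$y\mapsto\inf\{\mathcal L(r):\rho(r)\le y+\rho'\text{ for some }\rho'\in\mathcal C\}.$$

This function is convex and nonincreasing. It is finite near $0$, as one sees from $r_i=\log^+(u_0/u)$ with $u_0$ small. If $-\nu$ is a subgradient at $0$, then $\nu\ge0$ and $\mathcal L(r)+\nu\cdot\rho(r)\ge\kappa_S+|\nu|_{\mathcal C}$ for all $r$. Increasing the coordinates of $\nu$ slightly gives "$\le$".

Since $\Psi_{t\nu}=\sqrt t\,\Psi_\nu$, formula (7) shows that $\kappa_S>0$ exactly when $F^S\not\equiv0$.

The two lemmas below say that $\kappa_S/R$ is the information lost per unit time. We write $D$ for the Kullback-Leibler divergence.

**Lemma 1.** *Let $S\ne\emptyset$ and $\varepsilon>0$. For all sufficiently large $R$ there is a constant $C$ with the following property. Take any starting point $z$ and any rule of rate $R$ with a bounded stopping time $\sigma$, and let $\Pi$ be the board at time $\sigma$. Then*

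$$D\big(P^S_z\circ\Pi^{-1}\,\big\|\,P^\emptyset_z\circ\Pi^{-1}\big)\le\Big(I_S-\frac{\kappa_S-\varepsilon}R\Big)E^S_z\sigma+C. \tag{8}$$

**Lemma 2.** *Let $\varepsilon>0$. For all sufficiently large $R$ there are an integer $n$ and an exchange of messages about the paths on $[0,n]$ that takes $n$ rounds of rate $R$. It produces a bounded public score $s$ such that, for all $z$ and all $S\neq\emptyset$,*

$$E^\emptyset_ze^s=1,\qquad E^S_zs\ge n\Big(I_S-\frac{\kappa_S+\varepsilon}R\Big). \tag{9}$$

*The exchange requires no prior knowledge of $z$ or $S$.*

**Proof:** Both lemmas are proved in the Appendix. ∎

They lead to the main result.

**Theorem 1.** *Let $\varepsilon>0$ and let $R$ be sufficiently large. The following hold as $\gamma\to\infty$.*

*(a) Every rule of rate $R$ satisfying (3) has, for every $S\ne\emptyset$,*

$$J_S(T)\ge\frac{\langle c\rangle_S\,\log\gamma}{I_S-(\kappa_S-\varepsilon)/R}\,(1-o(1)).$$

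*(b) There is a CUSUM rule of rate $R$ satisfying (3) such that, for every $S\ne\emptyset$,*

$$J_S(T)\le\frac{\langle c\rangle_S\,\log\gamma}{I_S-(\kappa_S+\varepsilon)/R}+O(1).$$

*Its delay $J(T)$ under arbitrary change points is at most the largest of these bounds.*

*Consequently, let $\Lambda=\max_{S\ne\emptyset}\langle c\rangle_S/I_S$ and let $\mathcal S$ be the family of maximizing sets. Then the lower and upper limits of $J^*(\gamma,R)/\log\gamma$ as $\gamma\to\infty$ are both*

$$\Lambda\Big(1+\frac1R\max_{S\in\mathcal S}\frac{\kappa_S}{I_S}+o\Big(\frac1R\Big)\Big),\qquad R\to\infty. \tag{10}$$

**Proof:** (a) We use a window argument in the manner of [16], [17]. We may assume that $J_S(T)\le2\langle c\rangle_S\log\gamma/I_S$. Put $m=\lceil\log^2\gamma\rceil$ and $p=2m\max c/\gamma$.

There is a multiple $t$ of $m$ such that $P_{\infty,\dots,\infty}(T\le t+m\mid\mathcal F_t)\le p$ on a subset of $\{T>t\}$ of positive probability. Otherwise $E_{\infty,\dots,\infty}T\le m/p$, which contradicts (3).

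Freeze a history in this subset, outside a null set, and let the sensors in $S$ change at time $t$. What remains is a rule of rate $R$ started at $z=Z_t$. By (4) and monotone convergence,

$$\langle c\rangle_SE^S_z(T-t)\le J_S(T)+C.$$

Let $\sigma=(T-t)\wedge m$. The event $\{T\le t+m\}$ is determined by the board at time $\sigma$. Its probability is $1-O(1/\log\gamma)$ under $P^S_z$ and at most $p$ under $P^\emptyset_z$. By data processing, the left side of (8) is at least $\log\gamma-O(\log\log\gamma)$. Lemma 1 now gives (a).

(b) Apply Lemma 2 to each epoch $[(j-1)n,jn]$, and send the messages during the following epoch. Let $s_j$ be the score and define

$$y_0=0,\qquad y_j=y_{j-1}^++s_j,\qquad j^*=\inf\{j:y_j\ge h\},\qquad T=(j^*+1)n.$$

When there is no change, $\sum_{k\le j}e^{s_k+\dots+s_j}-j$ is a martingale, and the sum is at least $e^{y_j}$. Hence $E_{\infty,\dots,\infty}j^*\ge e^h$. By (4), a threshold $h=\log\gamma+O(1)$ ensures (3).

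Now fix the change points and condition on $\mathcal F_{\tilde\tau}$. Let $S(t)=\{i:\tau_i<t\}$. Let $\Lambda'$ be the largest value of $\langle c\rangle_S/(I_S-(\kappa_S+\varepsilon)/R)$ among the nonempty sets $S(t)$. Let $j_0$ be the first epoch starting at or after $\tilde\tau$, and let $j'$ be the first $j$ with $s_{j_0}+\dots+s_j\ge h$. Then $j^*\le j'$.

In all but at most $N$ epochs $j\ge j_0$, the set $S(t)$ is constant, and then $\Lambda'E[s_j\mid\mathcal F_{(j-1)n}]\ge n\langle c\rangle_{S(t)}$. The scores are bounded, so optional stopping gives

$$E\int_{\tilde\tau}^{j'n}\langle c\rangle_{S(t)}\,dt\le\Lambda'h+O(1).$$

Applying (4) between consecutive change points replaces $\langle c\rangle_{S(t)}$ by $c(Z_t)$ at a cost $O(1)$. All constants are uniform in the change points and in the history. This proves (b).

Since $J\ge\max_SJ_S$ and $\varepsilon$ is arbitrary, (10) follows. ∎

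*Remark:* The centralized optimum is $\Lambda\log\gamma\,(1+o(1))$. For the lower bound, repeat the proof of (a) with the divergence of the whole stopped path, which is at most $I_SE^S_z\sigma+C$. For the upper bound, let $R\to\infty$ in (b). Thus the second term of (10) is the price of decentralization.

In the signal-symmetric setting of [1] this price can be computed in closed form.

**Corollary 1.** *Let $a_i=a$ for all $i$ and let $c=a^2/2$. Put $f_i=\big(\sum_{j\ne i}(\partial_ja)^2\big)^{1/2}$.*

*(i) On a shared channel, (10) equals*

$$1+\frac2{\pi^2R}\max_i\frac{\langle f_i\rangle_{\{i\}}^2}{\langle a^2\rangle_{\{i\}}}+o\Big(\frac1R\Big). \tag{11}$$

*(ii) If $a$ is a function of $z_1+\dots+z_N$, then an equal fixed split of the channel multiplies the coefficient of $1/R$ by exactly $N/2$.*

*(iii) If $a$ is not constant, then $\liminf_{\gamma\to\infty} J^*(\gamma,R)/\log\gamma>1=\Lambda$ for every $\mathcal C$ and every finite $R$.*

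**Proof:** Here $\langle c\rangle_S/I_S=1/|S|$, so $\Lambda=1$ and $\mathcal S$ consists of the singletons. Fix $S=\{i\}$ and write $f=f_i$. The only nonzero entries of $F^S$ are $F^S_{ji}=-F^S_{ij}=\partial_ja$ for $j\neq i$. If $f\equiv0$ then $\kappa_S=0$, so assume otherwise. A feasible allocation is optimal if it minimizes $\mathcal L+\nu\cdot\rho$ and has $\nu\cdot\rho=|\nu|_{\mathcal C}$.

For (i), take all $\nu_j=\theta^2$. The allocation with $r_i=2\log^+(f/(\theta u))$ and $r_j=0$ for $j\ne i$ satisfies the first-order conditions for $\psi_\nu(F^S/u)$. It has $\rho_i=\langle f\rangle/(\pi\theta)$ and $\mathcal L=\theta\langle f\rangle/\pi$. Choosing $\theta=\langle f\rangle/\pi$ gives $\kappa_S=\langle f\rangle^2/\pi^2$.

For (ii), take $\nu_i=\theta^2$ and $\nu_j=\theta^2/(N-1)$ for $j\ne i$. The first-order conditions hold when all coordinates of $r$ equal $\log^+(f/(\theta u))$. Each rate is then $\langle f\rangle/(2\pi\theta)$, and again $\mathcal L=\theta\langle f\rangle/\pi$. Choose $\theta=N\langle f\rangle/(2\pi)$.

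For (iii), some $f_i$ is not identically zero, so (10) exceeds $1$ for large $R$. Moreover, $J^*(\gamma,R)$ is nonincreasing in $R$. ∎

*Remark:* When a single sensor has changed, it is optimal to give it almost the whole shared channel. Distinct onset times are themselves a source of loss. If $(a_1,\dots,a_N)$ is a gradient field, then $\kappa_S=0$ once all sensors have changed, yet $\kappa_{\{i\}}>0$ whenever $a_i$ depends on another sensor.

*Remark:* Some boundedness of the signals is necessary under the Kullback-Leibler criterion. For the linear signal $a=-\sum_jz_j$ of [1], the worst history up to time $1/2$ makes $\int a^2dt$ arbitrarily large before the first round. Every rule of finite rate then has $J(T)=\infty$.

## III. CONCLUSIONS AND FUTURE WORKS

We have determined the high-rate trade-off between communication and minimax delay for the first of $N$ change points in a coupled system. Each information rate $I_S$ is reduced by $(\kappa_S+o(1))/R$, with $\kappa_S$ given by (6). Unlimited interaction does no better than an exchange with four stages per epoch, and ignorance of the affected set costs nothing at this order.

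The exact delay at a fixed finite rate is not determined here. When $F^S\equiv0$, the theorem shows only that the loss is $o(1/R)$. It would also be of interest to treat the path-dependent signals allowed in [1], and networks in which sensors cannot hear one another.

## IV. APPENDIX

### A. The likelihood ratio on a short block

Fix $S\neq\emptyset$ and drop it from the notation. Write $P=P^S_z$, $Q=P^\emptyset_z$ and $E=E_P$. Let $1/\delta$ be an integer, and call $[k\delta,(k+1)\delta]$ block $k$. Let $V=(Z_{k\delta})_k$ be the skeleton, up to a fixed horizon, and let $\Delta_k=Z_{(k+1)\delta}-Z_{k\delta}$. Define

$$X^i_k(s)=\delta^{-1/2}\big(Z^{(i)}_{(k+s)\delta}-Z^{(i)}_{k\delta}-s\Delta^i_k\big),\qquad 0\le s\le1,$$

$$\beta^i_k=\int_0^1X^i_k\,ds,\qquad x^i_{km}=\sqrt2\int_0^1(\cos2\pi ms,\ \sin2\pi ms)\,dX^i_k(s),\quad m\ge1.$$

Under $Q$ the $X^i_k$ are independent of each other and of $V$, with the Brownian bridge law $\mu$. The $x^i_{km}$ are independent standard normal vectors in $\mathbb R^2$. Put $x\wedge x'=x_1x_2'-x_2x_1'$.

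We write $O_*(\delta^q)$ for a variable whose $L^p$ norm is at most $C_p\delta^q$ for each $p<\infty$ and all small $\delta$, uniformly in the starting point. For a single block the norm is conditional on $\mathcal F_{k\delta}$. On intervals of length at most one, $dP/dQ$ and its inverse have bounded moments of all orders, so either measure may be used.

Let $\ell_k=\int b\cdot dZ-\frac12\int|b|^2dt$ be the log-likelihood ratio of block $k$. Expand $b$ to first order at $Z_{k\delta}$ and use Lévy's Fourier series for the stochastic area [18]. This gives

$$\ell_k=g_k+\delta H_k+O_*(\delta^{3/2}), \tag{12}$$

where, with all coefficients evaluated at $Z_{k\delta}$,

$$g_k=b\cdot\Delta_k+\tfrac12\sum_{i,j}\partial_ib_j\,(\Delta^i_k\Delta^j_k-\delta\mathbf 1_{\{i=j\}})-\tfrac12|b|^2\delta,$$

$$H_k=\sum_{i<j}F_{ij}\sum_{m\ge1}\frac{x^i_{km}\wedge x^j_{km}}{2\pi m}+\sum_i\Big(\beta^i_k\sum_jF_{ij}\frac{\Delta^j_k}{\sqrt\delta}\Big).$$

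The remainder in (12) has conditional $Q$-mean $O(\delta^2)$.

Under $P$, given $V$, the blocks $X_k=(X^i_k)_i$ are independent. Their densities with respect to $\mu^{\otimes N}$ are

$$L_k=e^{\ell_k-g_k}/E_Q[e^{\ell_k-g_k}\mid V].$$

Each exponential moment of $|\ell_k-g_k|$ is bounded for small $\delta$, and $E_Q[H_k\mid V]=0$. Expanding the exponentials, and using Jensen's inequality for the second claim, we get

$$1-1/L_k=\delta H_k+O_*(\delta^{3/2}),\qquad E[\log L_k\mid\mathcal F_{k\delta}]\le C\delta. \tag{13}$$

In particular, the $P$-law of $X_k$ given $\mathcal F_{k\delta}$ is within $C\delta$ of $\mu^{\otimes N}$ in the total variation norm $\|\cdot\|$.

### B. Proof of Lemma 1

**Parameters.** By (7), choose $\nu$ with $\langle\Psi_\nu(F)\rangle-|\nu|_{\mathcal C}\ge\kappa-\varepsilon$. Choose $\eta>0$ and $M_0$ so that restricting the integral defining $\Psi_\nu(F(z))$ to $[2\eta,M_0\eta]$ lowers $\Psi_\nu(F(z))$ by at most $\varepsilon$, for all $z$. Set

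$$\delta=1/\lceil\eta R/2\pi\rceil,\qquad u_m=2\pi m/(R\delta).$$

For large $R$ we have $u_1\in[\eta,2\eta]$. By monotonicity, for $M\ge M_0$,

$$\sum_{m\le M}\psi_\nu(F(z)/u_m)\ge R\delta\,\big(\Psi_\nu(F(z))-\varepsilon\big). \tag{14}$$

Let $\zeta\in(0,1)$ be small, depending only on the model and on $\varepsilon,\nu,\eta$. Let $\chi$ reduce a real number modulo $2B$ into $[-B,B)$, so that $|\chi(x)|\le|x|$. Let $y^i_k\in\mathbb R^{2M}$ be obtained by applying $\chi$ to the coordinates of $(x^i_{km})_{m\le M}$. Let $A$ be block diagonal with blocks $\frac1{2\pi m}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, $m\le M$.

Define a bounded variable $H^\circ_k$ from $H_k$ by replacing the series over $m$ with $(y^i_k)^\top Ay^j_k$ and applying $\chi$ to each term in parentheses. By (13) we can choose $M\ge M_0$, and then $B$, so that for small $\delta$

$$1-1/L_k=\delta(H^\circ_k+\varrho_k),\qquad E[\varrho_k^2\mid\mathcal F_{k\delta}]\le\zeta^2. \tag{15}$$

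The $Q$-density $\varpi$ of $y^i_k$ is a wrapped normal density, bounded above and below on its cube. We take $B$ so large that its differential entropy is at least $M\log(2\pi e)-\zeta$.

From now on, constants $C$ may depend on these parameters, but not on $R$, $z$ or the rule.

**Step 1: the loss dominates the dependence left between sensors.** Let $K=\sigma/\delta$ and $X^i=(X^i_k)_{k<K}$. The event that $\Pi$ takes a given value is an intersection $\bigcap_i\mathcal A_i$, where $\mathcal A_i$ involves only the path of sensor $i$ up to the corresponding value of $\sigma$.

Hence, given $(\Pi,V)$, the $X^i$ are independent under $Q$. Under $P$ their joint density with respect to $\mu^{\otimes NK}$ is proportional to

$$\prod_i\mathbf 1_{\mathcal A_i}\prod_{k<K}L_k. \tag{16}$$

Let $\Theta$ be the expected divergence of this conditional $P$-law from the product of its $N$ marginals. The divergence from any other product law is at least as large. The stopped path has total divergence $\frac12E\int_0^\sigma|b|^2dt$. The chain rule and (4) therefore give

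$$D(P\circ\Pi^{-1}\|Q\circ\Pi^{-1})\le I_S\,E\sigma+C-\Theta. \tag{17}$$

In particular, $\Theta$ is finite. It remains to bound it from below.

Write $E_k[\,\cdot\,]=E[\mathbf 1_{\{k<K\}}\,\cdot\,]$. The event $\{k<K\}$ is determined by $\Pi$ and also belongs to $\mathcal F_{k\delta}$. Moreover, $\sum_kE_k1=E\sigma/\delta$.

**Step 2: a random order.** Let $\prec$ be a uniformly random ordering of the blocks up to the horizon, independent of the observations. Let $\mathcal G$ be generated by $\Pi$, $V$ and $\prec$. Only blocks with index less than $K$ are considered below.

Let $p^i_k$ be the conditional law of $X^i_k$ given $\mathcal G$ and $X^i_{\prec k}$. Let $\bar p^i_k$ be its conditional law given $\mathcal G$ and $X^i_{\succ k}$. Let $\Sigma^i_k$ and $\bar\Sigma^i_k$ be the covariance matrices of $y^i_k$ under these two laws.

For $i<j$, let $\mathcal W=\mathcal W^{ij}_k$ be generated by

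$$\mathcal G,\quad X^1,\dots,X^{i-1},\quad X^i_{\prec k},\quad X^j_{\succ k}.$$

We regard conditional mutual information $\mathsf I(\cdot\,;\cdot\mid\cdot)$ as a function of the conditioning variables. The chain rule gives

$$\Theta=\sum_{i<j}E\,\mathsf I(X^i;X^j\mid\mathcal G,X^1,\dots,X^{i-1})\ge\sum_{i<j}\sum_kE_k\,\mathsf I(X^i_k;X^j_k\mid\mathcal W). \tag{18}$$

For the inequality, expand $X^i$ in the order $\prec$ and $X^j$ in the reverse order, and keep the diagonal terms of the double sum.

**Step 3: one pair of sensors in one block.** Fix $i<j$ and $k$, and write $p=p^i_k$ and $\bar p=\bar p^j_k$. Let $\mathcal W^+$ be $\mathcal W$ enlarged by all $X^l$ with $l\ne i,j$. Let $\Gamma$ be the law of $(X^i_k,X^j_k)$ given $\mathcal W^+$, with marginals $\Gamma_1,\Gamma_2$. Put

$$\vartheta=E\big[|1-1/L_k|\,\big|\,\mathcal W^+\big]+\|\Gamma_1-p\|+\|\Gamma_2-\bar p\|.$$

Write $X^{-i}=(X^l)_{l\ne i}$. By Pinsker's inequality and the chain rule,

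$$\sum_kE_k\|\Gamma_1-p\|^2\le2\sum_kE_k\,\mathsf I(X^i_k;X^{-i}\mid\mathcal G,X^i_{\prec k})=2E\,\mathsf I(X^i;X^{-i}\mid\mathcal G)\le2\Theta.$$

The same holds for $\Gamma_2$, using the reverse order. Together with (13), this gives

$$\sum_kE_k\vartheta^2\le C(\delta E\sigma+\Theta). \tag{19}$$

The measure $\Gamma/L_k$ is a finite product measure. To see this, fix $\mathcal W^+$ in (16). Among the variables not yet fixed, a factor $L_l$ with $l\succ k$ involves only $X^i_l$, and a factor with $l\prec k$ involves only $X^j_l$. Integrating these variables out leaves $L_k$, times a bounded function of $X^i_k$, times a bounded function of $X^j_k$.

Since $\|\Gamma/L_k-\Gamma\|\le\vartheta$, we can write $\Gamma/L_k=\lambda\,q_1\otimes q_2$ with probability measures $q_1,q_2$, where

$$|\lambda-1|\le\vartheta,\qquad\|q_1-p\|+\|q_2-\bar p\|+\|\Gamma-p\otimes\bar p\|\le C\vartheta. \tag{20}$$

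Let $p(y)$ and $\bar p(y)$ be the means of $y^i_k$ and $y^j_k$ under $p$ and $\bar p$. With $F=F(Z_{k\delta})$, define the bounded test function

$$\varphi=F_{ij}\,(y^i_k-p(y))^\top A\,(y^j_k-\bar p(y)).$$

Its second moment under $p\otimes\bar p$ is

$$v=v^{ij}_k=F_{ij}^2\operatorname{tr}(A^\top\Sigma^i_kA\bar\Sigma^j_k).$$

Because $\varphi$ is bilinear in centered variables, (20) gives

$$|E[\varphi/L_k\mid\mathcal W^+]|\le C(1+\vartheta)\min(\vartheta,1)^2\le C\vartheta^2.$$

Given $\mathcal W^+$, the difference $H^\circ_k-\varphi$ is a function of $X^i_k$ plus a function of $X^j_k$. It is therefore orthogonal to $\varphi$ under $p\otimes\bar p$. By (20), both $E[\varphi H^\circ_k\mid\mathcal W^+]$ and $E[\varphi^2\mid\mathcal W^+]$ lie within $C\vartheta$ of $v$.

By (15), $\varphi=\varphi/L_k+\delta\varphi H^\circ_k+\delta\varphi\varrho_k$. Using $2|\varphi\varrho_k|\le\zeta\varphi^2+\varrho_k^2/\zeta$, we obtain

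$$E_k\varphi\ge\delta E_k\big[(1-\zeta/2)v-\zeta/2\big]-CE_k[\vartheta^2+\delta^2].$$

Next let $p',\bar p'$ be the laws of $X^i_k$ and $X^j_k$ given $\mathcal W$. They lie within $E[\vartheta\mid\mathcal W]$ of $p$ and $\bar p$. Expanding the exponential and using bilinearity again,

$$(p'\otimes\bar p')(e^{\delta\varphi}-1)\le\tfrac12\delta^2v+C\delta\,E[\vartheta^2+\delta^2\mid\mathcal W].$$

The variational inequality for the divergence says that

$$\mathsf I(X^i_k;X^j_k\mid\mathcal W)\ge\delta E[\varphi\mid\mathcal W]-(p'\otimes\bar p')(e^{\delta\varphi}-1).$$

Insert the last three displays into (18) and use (19). With $\mathcal V=\frac12\delta^2\sum_{i<j}\sum_kE_kv^{ij}_k$, the result is

$$(1+C\delta)\Theta\ge(1-\zeta)\mathcal V-(N^2\zeta+C\delta)\,\delta E\sigma. \tag{21}$$

**Step 4: small covariances cost bits.** Let $n_i$ be the number of nats written by sensor $i$ up to time $\sigma$. The rate constraint gives $\sum_i\nu_in_i\le R|\nu|_{\mathcal C}\,\sigma$.

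Given the complete paths $Z^{-i}$ of the other sensors, the bits of sensor $i$ determine $\Pi$ and form a prefix-free code for it. Thus the conditional entropy satisfies $\mathsf H(\Pi\mid V,Z^{-i})\le En_i$.

Let $L^{-i}_k$ be $L_k$ integrated over $X^i_k$ with respect to $\mu$. The chain rule, convexity of the divergence and (16) give

$$\begin{aligned}\sum_kE_kD(p^i_k\|\mu)&\le E\,D\big(P(X^i\in\cdot\mid\mathcal G,X^{-i})\,\big\|\,\mu^{\otimes K}\big)\\&=\mathsf H(\Pi\mid V,Z^{-i})+\sum_kE_k\log(L_k/L^{-i}_k)\\&\le En_i+CE\sigma.\end{aligned}$$

The last line uses (13) and the fact that $E[\log L_k^{-i}\mid\mathcal F_{k\delta}]$ is an expected divergence, hence nonnegative.

Data processing and the Gaussian bound on differential entropy give

$$D(p^i_k\|\mu)\ge-\tfrac12\log\det\Sigma^i_k-M\log(2\pi e)-p^i_k(\log\varpi).$$

By the choice of $B$ and the remark after (13),

$$E[-\log\varpi(y^i_k)\mid\mathcal F_{k\delta}]\ge M\log(2\pi e)-\zeta-C\delta.$$

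Therefore

$$-\tfrac12\sum_kE_k\log\det\Sigma^i_k\le En_i+(\zeta/\delta+C)E\sigma. \tag{22}$$

The matrices $\Sigma^i_k$ are bounded. So (22) also shows that they are almost surely nonsingular and that the matrix logarithms below are integrable.

**Step 5: water-filling.** Fix $k$ and let $F=F(Z_{k\delta})$. For $m\le M$ let $r^m$ be a minimizer in $\psi_\nu(F/u_m)$, chosen as a measurable function of $F$. These minimizers are bounded. Put

$$w^m_{ij}=F_{ij}^2u_m^{-2}e^{-r^m_i-r^m_j},\qquad\xi^m_i=\nu_i-\sum_{j\ne i}w^m_{ij}.$$

The first-order conditions are $\xi^m_i\ge0$ and $\xi^m_ir^m_i=0$. Let $G_i$, $W_{ij}$ and $\Xi_i$ be the diagonal $2M\times2M$ matrices with entries $r^m_i$, $w^m_{ij}$ and $\xi^m_i$, each repeated twice. Define

$$Y_i=\log\big(e^{G_i/2}\Sigma^i_ke^{G_i/2}\big),\qquad\tilde A=R\delta F_{ij}\,e^{-G_i/2}Ae^{-G_j/2},$$

and define $\bar Y_i$ from $\bar\Sigma^i_k$ in the same way. Then $\tilde A\tilde A^\top=\tilde A^\top\tilde A=W_{ij}$.

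Write $\tilde A$ in orthonormal eigenbases of $Y_i$ and $\bar Y_j$, and apply $e^{x+x'}\ge1+x+x'$ to each pair of eigenvalues. This is the convexity familiar from operator scaling, and it gives

$$R^2\delta^2v^{ij}_k=\operatorname{tr}(\tilde A^\top e^{Y_i}\tilde Ae^{\bar Y_j})\ge\operatorname{tr}W_{ij}+\operatorname{tr}(W_{ij}Y_i)+\operatorname{tr}(W_{ij}\bar Y_j).$$

Reversing $\prec$ preserves its law and leaves $K$ and $W_{ij}$ unchanged. Hence $\bar Y_j$ may be replaced by $Y_j$ under $E_k$. This is where the random order is needed.

Now sum over $i<j$, using

$$\sum_{j\ne i}W_{ij}=\nu_i\mathrm{Id}-\Xi_i,\qquad\operatorname{tr}Y_i=\log\det\Sigma^i_k+2\sum_mr^m_i.$$

We obtain

$$\tfrac12R^2\delta^2\sum_{i<j}E_kv^{ij}_k\ge E_k\Big[\sum_{m\le M}\psi_\nu(F/u_m)+\tfrac12\sum_i\big(\nu_i\log\det\Sigma^i_k-\operatorname{tr}(\Xi_iY_i)\big)\Big].$$

Since $\Xi_i\ge0$ and $\Xi_iG_i=0$,

$$\operatorname{tr}(\Xi_iY_i)\le\operatorname{tr}\big(\Xi_i(e^{Y_i}-\mathrm{Id})\big)=\operatorname{tr}\big(\Xi_i(\Sigma^i_k-\mathrm{Id})\big).$$

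The matrix $\Xi_i$ is a function of $Z_{k\delta}$. Given $\mathcal F_{k\delta}$, each coordinate of $y^i_k$ has second moment at most $1+C\delta$. Thus $E_k\operatorname{tr}(\Xi_iY_i)\le C\delta E_k1$.

Sum over $k$, and use (14), (22), the rate constraint and $1/(R\delta)\le\eta$. This gives

$$R\mathcal V\ge E\sum_{k<K}\delta\,\Psi_\nu(F(Z_{k\delta}))-\Big(|\nu|_{\mathcal C}+\varepsilon+\zeta\eta\sum_i\nu_i+\frac CR\Big)E\sigma.$$

By uniform continuity and (4), the first term is at least $(\langle\Psi_\nu(F)\rangle-o(1))E\sigma-C$ as $R\to\infty$.

Substitute this into (21), noting that $R\delta\le2\pi/\eta$. For $\zeta$ small enough and then $R$ large enough,

$$R\Theta\ge(\kappa-3\varepsilon)E\sigma-C.$$

With (17), this proves Lemma 1 after renaming $\varepsilon$. ∎

### C. Proof of Lemma 2

**Step 1: a regular allocation.** For each $S\ne\emptyset$ we can choose an allocation

$$r_i(z,u)=\log^+(u_0/u)+\tilde r_i(z,u),$$

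with $\tilde r_i\ge0$ continuous and compactly supported in $u\in(0,\infty)$, such that $\mathcal L(r)\le\kappa_S+\varepsilon/2$ and $\rho(r)\in(1-4\varepsilon')\mathcal C$. Here $\varepsilon'>0$ is common to all $S$.

To obtain it, start from a nearly optimal allocation and add $\log^+(u_0/u)$ with $u_0$ small. The integrand of $\mathcal L$ is then at most $C\min(u_0^{-2},u^{-2})$. By dominated convergence, the original allocation can now be replaced by a continuous $L^1$ approximation. Finally, replacing $r(z,u)$ by $r(z,u/t)$ multiplies $\rho$ by $t$ and $\mathcal L$ by $1/t$. Take $t$ slightly less than one.

Let $\rho_i(z)$ and $l(z)$ be the continuous functions whose invariant means are $\rho_i(r)$ and $\mathcal L(r)$ in (5).

**Step 2: a code for one unit of time.** Suppose for now that $S$ and the starting point $z\in[0,2\pi]^N$ are public. Take $\delta=1/\lceil R^{2/3}\rceil$ and $u_m=2\pi m/(R\delta)$, so that $u_1\to0$.

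To *announce* a number means to clip it to $[-R,R]$ and send it with precision $R^{-3}$. This takes $O(\log R)$ bits. All numbers announced below have bounded moments, so clipping has probability smaller than every power of $1/R$. The code has three stages.

(i) Each sensor announces its skeleton values and its $\beta^i_k$. This takes $o(R)$ bits. Let $\hat z_k$ be the announced value of $Z_{k\delta}$, and put $d^i_{km}=\exp(-r_i(\hat z_k,u_m))$. Only $O(R)$ of these numbers differ from one.

(ii) Sensor $i$ publishes a vector $U^i=(U^i_{km})$. Assume for the moment that

$$U^i_{km}=(1-d)x^i_{km}+\sqrt{d(1-d)}\,\tilde x^i_{km},\qquad d=d^i_{km},$$

with independent standard normal vectors $\tilde x^i_{km}$. Under $Q$, given $V$, the errors $e^i_{km}=x^i_{km}-U^i_{km}$ are independent centered normal vectors with covariance $d^i_{km}\mathrm{Id}$. They are independent of the $U$'s. Step 3 replaces $U^i$ by a finite message.

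(iii) Sensor $i$ announces the single number

$$\sum_{k,m}\sum_{j\ne i}\frac{F_{ij}(\hat z_k)}{Ru_m}\,x^i_{km}\wedge U^j_{km}.$$

Let $\ell=\sum_k\ell_k$. By Burkholder's inequality, the remainders in (12) add up to $O_*(\delta)$. We also have the identity

$$x^i\wedge U^j+U^i\wedge x^j-U^i\wedge U^j=x^i\wedge x^j-e^i\wedge e^j.$$

Thus the board determines a number $\hat\ell$ with

$$\ell-\hat\ell=\mathcal E+O_*(\delta),\qquad\mathcal E=\sum_{k,m}\sum_{i<j}\frac{F_{ij}(\hat z_k)}{Ru_m}\,e^i_{km}\wedge e^j_{km}. \tag{23}$$

Given $V$, the terms of $\mathcal E$ are orthogonal under $Q$. Passing from Riemann sums to integrals,

$$E_Q[\mathcal E^2\mid V]=2\sum_{k,m}\sum_{i<j}\frac{F_{ij}(\hat z_k)^2d^i_{km}d^j_{km}}{R^2u_m^2}=\frac2R\Big(\int_0^1l(Z_t)\,dt+o(1)\Big).$$

Here and below, a random $o(1)$ is bounded and tends to zero in probability, uniformly in $z$. As $\mathcal E$ is conditionally a Gaussian quadratic form, $\mathcal E=O_*(R^{-1/2})$.

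Next, $\ell-\sum_kg_k=O_*(\sqrt\delta)$ and $e^\ell$ has bounded moments. Hence $e^\ell-E_Q[e^\ell\mid V]\to0$ in $L^2(Q)$. By the Cauchy-Schwarz inequality,

$$E\mathcal E^2=\frac2R\,E\int_0^1l(Z_t)\,dt+o(1/R).$$

Clip $\hat\ell$ to $[-\log R,\log R]$. This preserves (23), because $\ell$ has Gaussian tails. For $Y=\ell-\hat\ell$,

$$Y+e^{-Y}-1\le\tfrac12Y^2+C|Y|^3+Re^{-\ell}\mathbf 1_{\{Y<-1\}}.$$

The last term has $P$-mean $R\,Q(Y<-1)=o(1/R)$. Since $\delta=o(R^{-1/2})$, we conclude that

$$E\hat\ell-E_Qe^{\hat\ell}+1=E\ell-E[Y+e^{-Y}-1]\ge E\int_0^1\Big(\frac{|b|^2}2-\frac lR\Big)(Z_t)\,dt-o(1/R). \tag{24}$$

**Step 3: finite messages.** Work under $Q$, given $V$. Put

$$n_i=\sum_{k,m}\log(1/d^i_{km})=R\Big(\int_0^1\rho_i(Z_t)\,dt+o(1)\Big).$$

The log-density of the law of $U^i$ given $x^i$, relative to the marginal law of $U^i$, is

$$\iota=n_i+\tfrac12\sum_{k,m:\,d^i_{km}<1}\big(|x^i_{km}|^2-|e^i_{km}|^2/d^i_{km}\big).$$

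The sum is a difference of two chi-square variables with the same number $O(R)$ of degrees of freedom. Hence, for some $c_0>0$,

$$Q(\iota>n_i+R^{2/3}\mid V)\le Ce^{-c_0R^{1/3}}.$$

For each announced skeleton, draw a public list of $\lceil\exp(n_i+2R^{2/3})\rceil$ independent samples from the marginal law of $U^i$, each with an independent uniform variable. Using these variables, sensor $i$ accepts each sample with probability $\min\{1,\exp(\iota-n_i-R^{2/3})\}$. It sends the index of the first accepted sample, or the index $1$ if there is none. This takes $n_i+o(R)$ nats.

Let $q=Q(\iota>n_i+R^{2/3}\mid V,x^i)$. An accepted sample has a law within $2q$ of the desired one. The probability that no sample is accepted is at most

$$\exp\big(-(1-q)e^{R^{2/3}}\big)\le2q+\exp\big(-\tfrac12e^{R^{2/3}}\big).$$

The joint law of the paths and the $U^i$ therefore changes in total variation by less than every power of $1/R$. This holds under $Q$, and by the Cauchy-Schwarz inequality also under $P$. As $|\hat\ell|\le\log R$, (24) remains true.

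The left side of (24) is now an average over the lists and the uniform variables. Fix a realization that achieves at least this average. The code is then deterministic. Define its score by

$$s^\circ=\hat\ell-\log E_Qe^{\hat\ell}.$$

Then $|s^\circ|\le2\log R$ and $E_Qe^{s^\circ}=1$. Since $\log x\le x-1$, the mean $Es^\circ$ is at least the right side of (24).

If $z$ is not public, the sensors announce it modulo $2\pi$, obtaining $\hat z$. They apply the code for $\hat z$ to the path $\hat z+Z_t-Z_0$. Under $Q$ this path has exactly the law $P^\emptyset_{\hat z}$. Under $P$ its law is within $O(R^{-3})$ of $P^S_{\hat z}$, by Girsanov's theorem and Pinsker's inequality. All the stated properties of $s^\circ$ persist.

**Step 4: an epoch.** Fix $R$ large. Under $P^S_z$,

$$\frac1t\Big(\int_0^ta_i(Z_s)\,dZ^{(i)}_s-\frac12\int_0^ta_i(Z_s)^2ds\Big)\longrightarrow\pm\tfrac12\langle a_i^2\rangle_S\ne0$$

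in probability, uniformly in $z$. The sign is positive exactly when $i\in S$. These integrals can be approximated by Riemann sums of rounded samples. Hence there is an integer $t_0$ such that a bounded number of bits about $[0,t_0]$ yields an estimate $\hat S$ with $P^S_z(\hat S\ne S)\le R^{-2}$ for all $S$ and $z$.

If $\hat S=\emptyset$, set $s=0$. Otherwise, apply the unit code for $\hat S$ to the successive unit intervals of $[t_0,n]$. Use an interval only if the vector of nats required by stage (ii) for the preceding intervals lies in $(1-3\varepsilon')nR\mathcal C$. Let $s$ be the sum of the scores of the intervals used.

The choice of code for an interval, and the decision to use it, depend only on the observations up to its start. Therefore $E^\emptyset_ze^s=1$.

Suppose that $\hat S=S$. By Step 3, the ergodicity stated before (4) and the martingale law of large numbers, stage (ii) requires on average $R\rho(r)+o(R)$ nats per interval, with probability tending to one as $n\to\infty$. In that event all intervals are used. Summing (24) gives, uniformly in $z$,

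$$\liminf_{n\to\infty}\frac{E^S_zs}n\ge I_S-\frac{\mathcal L(r)}R-o(1/R)-O(R^{-2}\log R).$$

This proves (9) for large $R$ and then large $n$.

It remains to schedule the messages. Their order is identification of $S$, then stage (i) for all intervals, then stage (ii), then stage (iii).

The set $\mathcal C$ contains a cube with a corner at the origin, and one interval needs $O(R)$ nats. So for large $n$ the total for stage (ii) lies in $(1-2\varepsilon')nR\mathcal C$. The lengths of these messages are public after stage (i), and none depends on another. They can therefore be spread evenly over $\lfloor(1-\varepsilon')n\rfloor$ rounds, the slack absorbing the rounding to whole bits.

All other messages amount to $n\cdot o(R)$ bits, plus a number independent of $n$. They fit into the remaining rounds. This completes the proof of Lemma 2. ∎
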